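# Sharp Hölder continuity of the strong $\mathcal H_\infty$ norm of systems described by delay differential algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly exponentially stable delay differential algebraic equations (DDAEs) of index at most one. Their strong $\mathcal H_\infty$ norm is known to be continuous in the delays, and we determine its optimal Hölder exponent. Let the system have $m$ delays, of which $d$ appear in its asymptotic transfer function. If $d\le1$ or $m\le2$, the strong norm is locally Lipschitz. In all other cases it is locally Hölder continuous with exponent $2/3$, and for each such pair $(d,m)$ there is a system for which no larger exponent is valid. For every $m\ge4$ we also give a system whose strong norm is non-differentiable on a set of delays of positive measure.

## 1. Introduction

The $\mathcal H_\infty$ norm is a basic measure of performance in robust control. For interconnections of plants and controllers with delays, it is conveniently studied on the model

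$$
E\dot x(t)=A_0x(t)+\sum_{i=1}^mA_ix(t-\tau_i)+Bw(t),\qquad z(t)=Cx(t). \tag{1}
$$

The matrices are real, $E$ is square and possibly singular, and the delays are positive. This model covers retarded and neutral systems, input and output delays, and direct feedthrough.

Gumussoy and Michiels (2011, 2020) showed that the $\mathcal H_\infty$ norm of (1) can jump under arbitrarily small changes of the delays. In analogy with strong stability (Hale and Verduyn Lunel, 2002), they introduced the *strong $\mathcal H_\infty$ norm*. Their main theorem gives a formula for it and states that it is continuous in the delays. Appeltans and Michiels (2019) extended the concept to uncertain systems, and it is the quantity computed by the package TDS-CONTROL (Appeltans and Michiels, 2023). A strong $\mathcal H_2$ norm is studied by Gomez et al. (2022) and by Provoost and Michiels (2026).

Continuity does not say how much performance is lost when the delays are known only up to an error $\epsilon$. Nor does it give the local Lipschitz property on which methods such as gradient sampling rely (Burke et al., 2005), which matters when delays are design parameters. To our knowledge, no general modulus of continuity has been established. The difficulty is that the derivative of the frequency response with respect to a delay grows linearly with the frequency, while peaks may occur at arbitrarily high frequencies.

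We find the optimal exponent for strongly exponentially stable systems of index at most one. With $d$ the number of delays in the asymptotic transfer function, it is

$$
\alpha(d,m)=\begin{cases}1,& d\le1\ \text{ or }\ m\le2,\\ 2/3,& d\ge2\ \text{ and }\ m\ge3.\end{cases} \tag{2}
$$

The upper bounds hold for any number of inputs and outputs, and need no simplicity or nondegeneracy of the peaks. The examples showing optimality are single-input single-output (SISO).

The proofs combine a classical envelope argument with the approximation theorems of Dirichlet and Kronecker. Examples 5.3 and 5.4 adapt two standard ideas from Diophantine approximation: badly approximable vectors from number fields, and the convergence half of Khintchine's theorem (see Cassels, 1957). Diophantine estimates of exponential polynomials were used for a different purpose, decay rates of semigroups, by Arora et al. (2024).

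Section 2 introduces a family of examples, and Section 3 gives the assumptions. The main results are in Section 4. Section 5 proves their sharpness and Section 6 concludes. Two technical lemmas are placed in the appendix.

### Notations

- $j$: the imaginary unit
- $\tau$: the vector $(\tau_1,\dots,\tau_m)$
- $\|\cdot\|$: Euclidean norm of a vector, largest singular value of a matrix
- $\rho(\cdot)$: spectral radius
- $\mathcal B(\tau,\epsilon)$: open ball with center $\tau$ and radius $\epsilon$
- box: a product of compact intervals
- $c,c_1,c_2,\dots$: positive constants, where $c$ may change from line to line

## 2. Motivating example

Let $2\le d\le m$ and $0<b\le1/6$. Consider

$$
\begin{aligned}
0&=-y_0(t)+w(t),\\
0&=-v_i(t)+y_{i-1}(t-\tau_i), && i=1,\dots,d,\\
0&=-y_i(t)+\tfrac12\big(y_{i-1}(t)-v_i(t-\tau_i)\big), && i=1,\dots,d,\\
\dot x(t)&=-x(t)+y_d(t)+b\,y_d(t-\tau_m),\\
z(t)&=y_d(t)-x(t).
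\end{aligned} \tag{3}
$$

This system has the form (1) and index one. For $w\equiv0$ the algebraic variables vanish after a finite time, and $x$ then decays like $e^{-t}$. It is therefore exponentially stable for all positive delays. Its transfer function is

$$
T(\lambda,\tau)=\frac{\lambda-be^{-\lambda\tau_m}}{\lambda+1}\prod_{i=1}^d\frac{1-e^{-2\lambda\tau_i}}{2},
$$

so that

$$
|T(j\omega,\tau)|^2=(1+\varphi)\prod_{i=1}^d\sin^2(\omega\tau_i),\qquad
\varphi=\frac{2b\omega\sin(\omega\tau_m)-(1-b^2)}{\omega^2+1}. \tag{4}
$$

At a high frequency $\omega$, the factor $1+\varphi$ can lift the gain above one by an amount of order $\omega^{-1}$. This survives only if the phases $\omega\tau_i$, $i\le d$, lie within a distance of order $\omega^{-1/2}$ of the maxima of $\sin^2$. A change of the delays of order $\omega^{-3/2}$ can thus create or remove a peak of height $\omega^{-1}$. This suggests the exponent $2/3$. Whether such a peak is visible in the norm depends on the peaks at all other frequencies, and this is where $d$ and $m$ enter.

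## 3. Definitions and Assumptions

### Assumptions

Let the columns of $U$ and $V$ be bases of the left and right nullspaces of $E$.

**Assumption 3.1.** The matrix $U^TA_0V$ is nonsingular (or void, if $E$ is invertible).

Constant real transformations bring $E$ to the form $\operatorname{diag}(I,0)$. We partition $A_i$, $B$, $C$ and

$$
\mathbb A(\theta)=A_0+\sum_{i=1}^mA_ie^{-j\theta_i},\qquad\theta\in\mathbb R^m,
$$

accordingly. Then $A_0^{(22)}$ is invertible.

Let $\mathcal S\subset(0,\infty)^m$ be the set of delays for which (1) is strongly exponentially stable, that is, exponentially stable and remaining so under small changes of the delays. This set is open. It is known that $\tau\in\mathcal S$ if and only if the spectral abscissa is negative and

$$
\max_\theta\ \rho\Big((A_0^{(22)})^{-1}\sum_{i=1}^mA_i^{(22)}e^{-j\theta_i}\Big)<1.
$$

See Hale and Verduyn Lunel (2002) and, for this formulation, Provoost and Michiels (2026, Theorem 2.1).

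**Assumption 3.2.** The delays range over a nonempty box $K\subset\mathcal S$.

Every point of $\mathcal S$ is interior to such a box. By the criterion above, $j\omega E-\mathbb A(\omega\tau)$ is invertible for all $\omega\in\mathbb R$ and $\tau\in\mathcal S$, and $\mathbb A_{22}(\theta)$ is invertible for all $\theta$.

### Transfer functions

The frequency response of (1) and its $\mathcal H_\infty$ norm are

$$
T(j\omega,\tau)=C\big(j\omega E-\mathbb A(\omega\tau)\big)^{-1}B,\qquad
\|T(\cdot,\tau)\|_\infty=\sup_{\omega\ge0}\|T(j\omega,\tau)\|.
$$

The asymptotic transfer function is $\mathbb T_a(\omega\tau)$, where

$$
\mathbb T_a(\theta)=-C_2\mathbb A_{22}(\theta)^{-1}B_2 .
$$

We put $\gamma=\max_\theta\|\mathbb T_a(\theta)\|$.

**Definition 3.3.** The delay $\tau_i$ is *essential* if $\mathbb T_a$ depends on $\theta_i$. We number the delays so that the essential ones are $\tau_1,\dots,\tau_d$.

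In (3) there are exactly $d$ essential delays, and $\gamma=1$.

To treat the inverse frequency and the phases as independent variables, define

$$
G(s,\theta)=\begin{bmatrix}C_1&C_2\end{bmatrix}
\begin{bmatrix}jI-s\mathbb A_{11}(\theta)&-s\mathbb A_{12}(\theta)\\-\mathbb A_{21}(\theta)&-\mathbb A_{22}(\theta)\end{bmatrix}^{-1}
\begin{bmatrix}sB_1\\B_2\end{bmatrix}.
$$

The middle matrix is invertible at $s=0$ and periodic in $\theta$. Hence there is an $\Omega\ge1$ such that $G$ is smooth on a neighborhood of $[0,1/\Omega]\times\mathbb R^m$. Fix $L>0$ that bounds, on $[0,1/\Omega]\times\mathbb R^m$, the norms of all first and second derivatives of $G$ along unit vectors, mixed ones included. We have

$$
G(0,\theta)=\mathbb T_a(\theta),\qquad G(1/\omega,\omega\tau)=T(j\omega,\tau)\quad(\omega\ge\Omega), \tag{5}
$$

and consequently

$$
\|T(j\omega,\tau)\|\le\gamma+L/\omega\qquad(\omega\ge\Omega). \tag{6}
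$$

## 4. Regularity of the Strong $\mathcal H_\infty$ Norm

**Definition 4.1.** For $\tau\in\mathcal S$, the strong $\mathcal H_\infty$ norm is

$$
N(\tau)=\lim_{\epsilon\to0+}\ \sup_{r\in\mathcal B(\tau,\epsilon)}\|T(\cdot,r)\|_\infty .
$$

Gumussoy and Michiels (2011, Proposition 4.3 and Theorem 4.5) proved that, under Assumption 3.1, $N$ is continuous on $\mathcal S$ and

$$
N(\tau)=\max\big(\|T(\cdot,\tau)\|_\infty,\ \gamma\big). \tag{7}
$$

We write $g=N-\gamma\ge0$. The function $N$ need not be differentiable, so we work with smooth functions that touch it from below.

**Proposition 4.2.** Under Assumptions 3.1 and 3.2 there is a constant $c$ with the following property. For every $\tau\in K$ with $g(\tau)>0$, there is a smooth function $\psi\le N$ on $\mathcal S$ such that $\psi(\tau)=N(\tau)$ and

1. $\|\nabla\psi(\tau)\|\le c\,g(\tau)^{-1/2}$;
2. $|\partial_i\psi(\tau)|\le c$ for $i>d$;
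3. $\|\nabla\psi(\tau)\|\le c$ if $d\le1$ or $m\le2$.

**Proof.** By (6) and (7), $N(\tau)=\|T(j\omega_0,\tau)\|$ for some finite $\omega_0\ge0$. Choose unit vectors $u,v$ with $u^*T(j\omega_0,\tau)v=N(\tau)$, and put

$$
\psi(r)=\Re\big(u^*T(j\omega_0,r)v\big).
$$

Then $\psi\le N$, with equality at $\tau$.

Let $\Omega_1=\max\big(2\Omega,\ \max_{r\in K}4\pi/r_1\big)$. On the compact set $[0,\Omega_1]\times K$, the derivatives of $T$ with respect to the delays are bounded. Since $g$ is bounded on $K$, all three assertions hold if $\omega_0\le\Omega_1$.

Assume now that $\omega_0>\Omega_1$. Put $s_0=1/\omega_0$, $\theta_0=\omega_0\tau$, and

$$
h(s,\theta)=\Re\big(u^*G(s,\theta)v\big),\qquad
a=\frac1L\,\partial_sh(s_0,\theta_0),\qquad
p=\frac1L\,\nabla_\theta h(s_0,\theta_0).
$$

Then $|a|\le1$ and

$$
\nabla\psi(\tau)=L\,\omega_0\,p. \tag{8}
$$

Call a pair $(s,\eta)\in\mathbb R\times\mathbb R^m$ *admissible* if either $s=0$, or $s=1/\omega$ with $\omega\ge\Omega$ and $\eta\in(\omega-\omega_0)\tau+2\pi\mathbb Z^m$. By (5) and (7), every admissible pair satisfies

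$$
h(s,\theta_0+\eta)\le N(\tau)=h(s_0,\theta_0).
$$

Taylor's formula therefore gives

$$
2a(s-s_0)+2\,p^T\eta\le(s-s_0)^2+\|\eta\|^2\qquad\text{for all admissible }(s,\eta). \tag{9}
$$

*Assertion 1.* Taking $(s,\eta)=(0,p)$ in (9) yields

$$
\|p\|^2\le2as_0+s_0^2\le3s_0. \tag{10}
$$

By (6), $g(\tau)\le L/\omega_0$. With (8) we obtain

$$
\|\nabla\psi(\tau)\|\le L\sqrt{3\omega_0}\le\sqrt3\,L^{3/2}g(\tau)^{-1/2}.
$$

*Assertion 2.* For $i>d$, the derivative $\partial G/\partial\theta_i$ vanishes at $s=0$. The bound on the mixed second derivatives gives $|p_i|\le s_0$, and (8) applies.

*Assertion 3.* We have $\omega_0|p_i|\le c$ for all $i\ge2$. If $d\le1$, which includes the case $m=1$, this was just shown. If $m=2$, it is Lemma A.2.

It remains to bound $p_1$. The function $\omega\mapsto h(1/\omega,\omega\tau)$ has a local maximum at $\omega_0$, so $p^T\tau=as_0^2$. Hence

$$
\omega_0|p_1|\le\frac1{\tau_1}\Big(s_0+\sum_{i\ge2}\tau_i\,\omega_0|p_i|\Big)\le c,
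$$

and (8) completes the proof. $\square$

The following theorem is our main result.

**Theorem 4.3.** Let Assumptions 3.1 and 3.2 hold, and let $\alpha=\alpha(d,m)$ be given by (2). There is a constant $c$, depending only on the system matrices and on $K$, such that for all $\tau,r\in K$

$$
\big|(N(\tau)-\gamma)^{3/2}-(N(r)-\gamma)^{3/2}\big|\le c\,\|\tau-r\| \tag{11}
$$

and

$$
|N(\tau)-N(r)|\le c\Big(\sum_{i\le d}|\tau_i-r_i|^{\alpha}+\sum_{i>d}|\tau_i-r_i|\Big). \tag{12}
$$

**Proof.** At a point where $g>0$, the function $(\psi-\gamma)^{3/2}$ locally touches $g^{3/2}$ from below. Its gradient there is $\frac32g^{1/2}\nabla\psi$, which is uniformly bounded by assertion 1 of Proposition 4.2. Lemma A.1, applied to $g^{3/2}$ along the segment from $\tau$ to $r$, gives (11).

Since $K$ is a box, it suffices to prove (12) when $\tau$ and $r$ differ in a single coordinate $i$. If $i>d$ or $\alpha=1$, apply Lemma A.1 to $g$ along the segment, using assertion 2 or 3. Otherwise, use (11) and the inequality $|x^{2/3}-y^{2/3}|\le|x-y|^{2/3}$ for $x,y\ge0$. $\square$

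The theorem also gives the rate of convergence in Definition 4.1, that is, the cost of a finite uncertainty on the delays.

**Corollary 4.4.** Let Assumption 3.1 hold and let $\tau\in\mathcal S$. There is a constant $c$ such that, for all sufficiently small $\epsilon>0$,

$$
0\le\sup_{r\in\mathcal B(\tau,\epsilon)}\|T(\cdot,r)\|_\infty-N(\tau)\le c\,\epsilon^{\alpha(d,m)}. \tag{13}
$$

**Proof.** The supremum is nondecreasing in $\epsilon$ and tends to $N(\tau)$, which gives the lower bound. The upper bound follows from $\|T(\cdot,r)\|_\infty\le N(r)$ and (12). $\square$

The next theorem shows that these estimates cannot be improved in general.

**Theorem 4.5.** Each of the following properties holds for some SISO system (1) that satisfies Assumption 3.1 and has $\mathcal S=(0,\infty)^m$.

1. Let $2\le d\le m$ and $m\ge3$. The system has $m$ delays, exactly $d$ of them essential, and there are sequences $\tau^{(q)}\ne r^{(q)}$ with a common limit in $\mathcal S$ such that
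$$
N(r^{(q)})-N(\tau^{(q)})\ge\tfrac1{500}\,\|r^{(q)}-\tau^{(q)}\|^{2/3}.
$$
2. Let $d=m=3$. At $\tau=(1,2^{1/3},4^{1/3})$, the difference in (13) is at least $c\,\epsilon^{2/3}$ for some $c>0$ and all sufficiently small $\epsilon>0$.
3. Let $d=m\ge4$ and $\delta>0$. The function $N$ is non-differentiable on a subset of $[1,2]^m$ of Lebesgue measure at least $1-\delta$.

The three assertions are proved in Examples 5.2, 5.3 and 5.4.

## 5. Examples

All examples are based on (3), for which $\gamma=1$. We first derive two tests from (4).

**Lemma 5.1.** For the system (3) the following hold.

(a) If $\max_{i\le d}\cos^2(\omega\tau_i)\ge2b/\omega$ at some $\omega>0$, then $|T(j\omega,\tau)|\le1$. If this condition holds for all $\omega\ge1/(3b)$, then $N(\tau)=1$.

(b) If $\omega\ge2/b$, $\sin(\omega\tau_m)\ge1/2$ and $\cos(\omega\tau_i)=0$ for all $i\le d$, then
$$
N(\tau)\ge|T(j\omega,\tau)|\ge1+\frac{b}{12\,\omega}.
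$$

**Proof.** (a) Since $\varphi\le2b/\omega$, we have $|T|^2\le(1+2b/\omega)(1-2b/\omega)\le1$. For $0\le\omega\le1/(3b)$ we have $\varphi\le0$. The second claim then follows from (7).

(b) Here $\varphi\ge(b\omega-1)/(2\omega^2)\ge b/(4\omega)$, and $\sqrt{1+x}\ge1+x/3$ on $[0,3]$. $\square$

We will repeatedly use that $|\cos y|\ge\frac2\pi\operatorname{dist}(y,\frac\pi2+\pi\mathbb Z)$.

**Example 5.2 (two essential delays out of three).** Take $d=2$, $m=3$ and $b=1/6$. For even $q\ge2$, let

$$
\tau^{(q)}=\Big(1,\ 1+\frac1q,\ 4-\frac1{q^2}\Big),\qquad
r^{(q)}=\Big(1,\ 1+\frac{3q}{3q^2+1},\ 4-\frac1{q^2}\Big).
$$

Both sequences tend to $(1,1,4)$, and

$$
\|r^{(q)}-\tau^{(q)}\|=\frac1{q(3q^2+1)}\le q^{-3}.
$$

We show that $N(\tau^{(q)})=1$. First let $0\le\omega\le\pi q^2$. Then $\sin(\omega/q^2)\ge0$, so

$$
\sin(4\omega-\omega/q^2)\le-\sin(\omega/q^2)+|e^{4j\omega}-1|\le4|\cos\omega|.
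$$

Since $8b\omega|\cos\omega|\le\omega^2\cos^2\omega+16b^2$ and $17b^2<1$, we get $\varphi\le\cos^2\omega$. Hence $|T|^2\le(1+\cos^2\omega)\sin^2\omega\le1$.

Next let $\omega\ge\pi q^2$. For $i=1,2$, write $\omega\tau_i^{(q)}=\pi/2+k_i\pi+x_i$ with $k_i\in\mathbb Z$ and $|x_i|\le\pi/2$. The relation $(q+1)\tau_1^{(q)}=q\tau_2^{(q)}$ gives

$$
(q+1)x_1-qx_2\in\pi/2+\pi\mathbb Z .
$$

Therefore $(2q+1)\max_i|x_i|\ge\pi/2$, and

$$
\max_{i\le2}\cos^2(\omega\tau_i^{(q)})\ge\frac1{(2q+1)^2}\ge\frac1{3\pi q^2}\ge\frac{2b}\omega .
$$

By Lemma 5.1(a), $|T|\le1$ in this range as well. Thus $N(\tau^{(q)})=1$.

For $r^{(q)}$, take $\omega=\pi(3q^2+1)/2>12$. Since $q$ is even, both $\omega$ and $\omega r_2^{(q)}=\omega+3\pi q/2$ belong to $\pi/2+\pi\mathbb Z$. Moreover, $\sin(\omega r_3^{(q)})=\cos(\pi/(2q^2))\ge1/2$. Lemma 5.1(b) gives

$$
N(r^{(q)})-N(\tau^{(q)})\ge\frac1{36\pi(3q^2+1)}\ge\frac1{500\,q^2}\ge\frac{\|r^{(q)}-\tau^{(q)}\|^{2/3}}{500}.
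$$

This proves assertion 1 of Theorem 4.5 for $(d,m)=(2,3)$.

For the other pairs, pass the output through the delays $\tau_3,\dots,\tau_d$, using additional slack variables, and set $A_i=0$ for any delay that is still unused. This leaves stability and $|T(j\omega,\tau)|$ unchanged, and makes exactly $d$ delays essential. Extend the sequences by fixing $\tau_i=1$ for $i\ge4$.

**Example 5.3 (the exponent at a single point).** Take $d=m=3$, $\tau=(1,2^{1/3},4^{1/3})$, and

$$
P=\begin{bmatrix}1&1&1\\2&1&1\\2&2&1\end{bmatrix},\qquad\mu=1+2^{1/3}+4^{1/3}.
$$

Then $P\tau=\mu\tau$ and $\det P=1$. The characteristic polynomial of $P$ is $2x^3-(x+1)^3$. Its other two roots are nonreal and conjugate, so they have modulus $\mu^{-1/2}$. Let $Y$ be the corresponding real invariant plane. There is a constant $c_1$ such that

$$
\|P^{-n}\|\le c_1\mu^{n/2},\qquad\|P^ny\|\le c_1\mu^{-n/2}\|y\|\qquad(n\ge0,\ y\in Y).
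$$

*The nominal value.* For $\omega\ge1$, write $\omega\tau=\frac\pi2k+x$, where the entries of $k$ are odd integers and $|x_i|\le\pi/2$. Let $n\ge1$ be minimal with $\mu^{-n}\omega\|\tau\|\le1/2$, so that $\mu^n<2\mu\|\tau\|\omega$. Since $P^{-n}k$ is a nonzero integer vector,

$$
\frac\pi2\le\|\mu^{-n}\omega\tau-P^{-n}x\|\le\frac12+c_1\mu^{n/2}\|x\|.
$$

It follows that $\max_i\cos^2(\omega\tau_i)\ge c_2/\omega$, with $c_2>0$ independent of $\omega$ and $b$. Fix $b=\min(1/6,\,c_2/2)$. By Lemma 5.1(a), $N(\tau)=1$.

*The perturbed value.* Let $\theta^*=\frac\pi2(1,1,1)$. Choose $R$ so large that the cylinder

$$
\{t\tau+y:\ R\le t\le2R,\ y\in Y,\ \|y\|\le R\}
$$

meets every translate of $2\pi\mathbb Z^3$. In particular, it meets $P^{-n}\theta^*+2\pi\mathbb Z^3$ for each $n\ge0$. Applying $P^n$, we find $\omega_n$ and $y_n$ with

$$
\omega_n\tau+y_n\in\theta^*+2\pi\mathbb Z^3,\qquad R\mu^n\le\omega_n\le2R\mu^n,\qquad\|y_n\|\le c_1R\mu^{-n/2}.
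$$

Put $r^{(n)}=\tau+y_n/\omega_n$. For large $n$, Lemma 5.1(b) applies, and we have

$$
\|r^{(n)}-\tau\|\le c_1\mu^{-3n/2},\qquad\|T(\cdot,r^{(n)})\|_\infty\ge1+\frac b{24R}\,\mu^{-n}.
$$

Given a small $\epsilon>0$, take the least $n$ with $c_1\mu^{-3n/2}<\epsilon$. Then $r^{(n)}\in\mathcal B(\tau,\epsilon)$ and $\mu^{-n}\ge\mu^{-1}(\epsilon/c_1)^{2/3}$. This proves assertion 2 of Theorem 4.5.

**Example 5.4 (non-differentiability on a large set).** Take $d=m\ge4$, and let $Z=\{\tau\in[1,2]^m:N(\tau)=1\}$.

*The set $Z$ is large.* Let $\tau\in[1,2]^m\setminus Z$. By Lemma 5.1(a), there is an $\omega\ge1/(3b)$ with $|\cos(\omega\tau_i)|\le\omega^{-1/2}$ for all $i$. Put $k=\lfloor\omega\rfloor$. One of the at most $2\sqrt k$ points

$$
\omega'=k+l/\lceil\sqrt k\rceil,\qquad l=0,\dots,\lceil\sqrt k\rceil-1,
$$

lies within $k^{-1/2}$ of $\omega$. For that point, $|\cos(\omega'\tau_i)|\le3k^{-1/2}$ for all $i$.

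For $\omega'\ge1$ and $\sigma>0$, the set $\{x\in[1,2]:|\cos(\omega'x)|\le\sigma\}$ is covered by at most $\omega'/\pi+2$ intervals of length $\pi\sigma/\omega'$. Its measure is therefore at most $8\sigma$. Consequently,

$$
\operatorname{meas}\big([1,2]^m\setminus Z\big)\le\sum_{k\ge\lfloor1/(3b)\rfloor}2\sqrt k\,\big(24k^{-1/2}\big)^m .
$$

The series converges because $m\ge4$. Fix $b$ so small that its sum is at most $\delta$.

*Non-differentiability on $Z$.* Let $\tau\in Z$ have rationally independent components, which excludes only a null set. By Kronecker's theorem, there are $\omega_n\to\infty$ and $y_n\to0$ with

$$
\omega_n\tau+y_n\in\tfrac\pi2(1,\dots,1)+2\pi\mathbb Z^m .
$$

Rational independence implies $y_n\neq0$. For $r^{(n)}=\tau+y_n/\omega_n$ and large $n$, Lemma 5.1(b) gives

$$
\frac{N(r^{(n)})-N(\tau)}{\|r^{(n)}-\tau\|}\ge\frac b{12\,\|y_n\|}\longrightarrow\infty .
$$

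Hence $N$ is not differentiable at $\tau$. This proves assertion 3 of Theorem 4.5.

## 6. Concluding Remarks

For strongly exponentially stable DDAEs of index at most one, we have replaced the continuity of the strong $\mathcal H_\infty$ norm by a Hölder estimate whose exponent is optimal for every pair $(d,m)$. An uncertainty $\epsilon$ on the delays costs $O(\epsilon)$ in performance if $d\le1$ or $m\le2$. Otherwise it costs $O(\epsilon^{2/3})$, and this order can be attained.

When delays are tuned, the strong norm may thus fail to be locally Lipschitz. By (11), however, $(N-\gamma)^{3/2}$ is locally Lipschitz on $\mathcal S$. Since $\gamma$ does not depend on the delays, this function has the same local and global minimizers over the delays as $N$, and it can serve as the objective instead.

By Rademacher's theorem, $N$ is differentiable almost everywhere if $d\le1$ or $m\le2$. Example 5.4 shows that this can fail for every $m\ge4$. We have not settled almost everywhere differentiability for three delays.

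## Appendix A. Some technical lemmas

The first lemma is a standard fact about one-sided derivatives.

**Lemma A.1.** Let $f\ge0$ be continuous on $[0,1]$ and let $\Lambda\ge0$. Suppose that at every $t$ with $f(t)>0$ there is a differentiable function $\ell$ with $\ell\le f$ near $t$, $\ell(t)=f(t)$ and $|\ell'(t)|\le\Lambda$. Then $|f(1)-f(0)|\le\Lambda$.

**Proof.** Where $f(t)=0$, the function $\ell=0$ has the same properties. Let $\Lambda'>\Lambda$ and $F(t)=f(t)+\Lambda't$. For each $t<1$ we have $F(t')>F(t)$ for all $t'>t$ close to $t$. Hence $F$ attains its maximum at $1$, so $f(0)\le f(1)+\Lambda'$. Let $\Lambda'\to\Lambda$, and repeat the argument with $f(1-t)$. $\square$

The second lemma says that, with two delays, the phase gradient at a global peak is of order $1/\omega_0$. Otherwise a lower frequency would give a higher peak.

**Lemma A.2.** Let $m=2$, $\Omega\ge1$, $\omega_0\ge\max(2\Omega,4\pi/\tau_1)$ and $s_0=1/\omega_0$. Suppose that $|a|\le1$ and $p\in\mathbb R^2$ satisfy (9). Then

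$$
\omega_0|p_2|\le\max\big(\Omega,\ 66(1+3\chi)\big),\qquad\text{where }\chi=8\pi^2/\tau_1 .
$$

**Proof.** Put $\kappa=\omega_0|p_2|$ and suppose that $\kappa$ exceeds the stated bound. By (10), which follows from (9), we have $\kappa^2s_0^2\le2as_0+s_0^2$. Hence

$$
a\ge\kappa^2s_0/4\ge s_0,\qquad|p_2|=\kappa s_0\le4a/\kappa. \tag{14}
$$

*Step 1: a near return of the phases.* Let $X=\omega_0\tau_1/(4\pi)\ge1$. By Dirichlet's theorem, there are integers $q,k$ with $1\le q\le X$ and $|q\tau_2/\tau_1-k|\le1/X$. Put $t=2\pi q/\tau_1$ and $\beta=2\pi(q\tau_2/\tau_1-k)$. Then

$$
0<t\le\omega_0/2,\qquad|\beta|\le\chi s_0\le|p_2|,\qquad t\tau\in(0,\beta)+2\pi\mathbb Z^2 .
$$

For each integer $n$ with $\omega_0+nt\ge\Omega$, the pair with $s=1/(\omega_0+nt)$ and $\eta=(0,n\beta)$ is admissible. With $\Delta_n=1/(\omega_0+nt)-s_0$, inequality (9) becomes

$$
2a\Delta_n+2np_2\beta\le\Delta_n^2+n^2\beta^2. \tag{15}
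$$

*Step 2: the two neighboring frequencies.* The values $n=\pm1$ are allowed because $\omega_0\ge2\Omega$. We have

$$
ts_0^2\le\Delta_{-1}\le s_0,\qquad0<-\Delta_1\le ts_0^2\le s_0 .
$$

By (14), $\Delta_{\pm1}^2\le a|\Delta_{\pm1}|$. Also $\beta^2\le|p_2\beta|$. Thus (15) with $n=-1$ gives

$$
ats_0^2\le a\Delta_{-1}\le2p_2\beta+|p_2\beta|.
$$

The left side is positive, so $p_2\beta>0$ and $ats_0^2\le3|p_2\beta|$. Next, (15) with $n=1$ gives

$$
|p_2\beta|\le3a|\Delta_1|\le3ats_0^2 .
$$

Substituting $|p_2|=\kappa s_0$ in these two estimates, and using $|\beta|\le\chi s_0$ in the first, we obtain

$$
t\le\frac{3\chi\kappa}{a},\qquad\frac{\omega_0|\beta|}{t}\le\frac{3a}{\kappa}. \tag{16}
$$

*Step 3: a much lower frequency.* Choose an integer $n$ such that $\omega=\omega_0+nt$ lies in $[\kappa/a,\ \kappa/a+t]$. By $a\le1$, (16) and (14),

$$
\Omega<\kappa\le\omega\le\frac{(1+3\chi)\kappa}{a}\le\frac{4(1+3\chi)}{\kappa}\,\omega_0\le\frac{\omega_0}2 .
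$$

Hence (15) applies to this $n$, and

$$
\frac{a}{2(1+3\chi)\kappa}\le\frac1{2\omega}\le\Delta_n\le\frac1\omega\le a .
$$

Moreover $|n|\le\omega_0/t$, so $|n\beta|\le3a/\kappa$ by (16). Inserting these bounds and (14) in (15), we find

$$
\frac{a^2}{2(1+3\chi)\kappa}\le a\Delta_n\le2a\Delta_n-\Delta_n^2\le2|p_2|\,|n\beta|+|n\beta|^2\le\frac{33\,a^2}{\kappa^2}.
$$

Thus $\kappa\le66(1+3\chi)$, a contradiction. $\square$
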